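# Polynomial Optimal Control Problems whose State Constraint Multiplier Contains a Prescribed Measure on a Porous Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each integer $P\ge2$ we construct one optimal control problem on $[0,1]$ with controllable linear dynamics, one linear mixed constraint, one linear state constraint, and a polynomial integrand that is convex, but not strictly convex, in the control. Let $\sigma$ be any positive measure of mass at most one whose support lies in $[1/3,2/3]$ and is porous with exponent $P$. For suitable endpoints the minimizer is unique and has two junction times, and the unique normalized multiplier of the state constraint is $\sigma$ plus a fixed continuous density. The Cantor measure thus gives a polynomial counterexample to the "informal theorem" of Hartl, Sethi and Vickson. The same holds without the mixed constraint, for a state constraint of high order.

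**Keywords:** Optimal control, State constraints, Maximum principle, Singular measures, Error bounds.

## 1 Introduction

The maximum principle attaches a function to each regular mixed constraint $g(x,u,t)\le0$, and a measure to each pure state constraint $q(x,t)\le 0$. This form goes back to Dubovitskii and Milyutin [7], and a recent proof with both kinds of constraints is given in [6]. In applications the measure is usually replaced by a piecewise continuous density and some jumps of the adjoint function.

Hartl, Sethi and Vickson [10] recorded this practice as their Informal Theorem 4.1, and noted that it had not been fully proved. Its hypotheses are that the optimal control is right-continuous with left limits, that the mixed constraints satisfy a rank condition, and that there are finitely many junction times. Bosch and Gómez [4] took up the problem and asked for conditions under which the multipliers are functions. They gave such a condition for the mixed constraint, and kept a measure for the pure one.

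The positive results about this measure need more structure. For first order constraints see Hager [9] and Frankowska [8], and for differential inclusions see Aseev [1]. For constraints of any order, Maurer [11] and Bonnans and Hermant [3] obtain smoothness between junction times from the strengthened Legendre condition and a linear independence condition.

In the other direction, Robbins [13] found a polynomial problem whose measure has a convergent sequence of atoms, and Milyutin [12] found extremals whose controls have uncountably many discontinuities. Sussmann [16] showed that optimal controls of $C^\infty$ systems can be arbitrary, while analyticity imposes some regularity. If the data need only finitely many derivatives, one can obtain a Cantor multiplier by writing one of its primitives into the integrand. None of this decides whether the informal theorem holds for smooth enough data. We know of no earlier analytic problem in which a singular continuous multiplier is unavoidable.

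We prove here that the informal theorem fails for polynomial data, and that the failure can be prescribed. Fix a porosity exponent (Definition 1). As the endpoints of a single polynomial problem vary, every measure of mass at most one on a subset of $[1/3,2/3]$ with that porosity appears in its multiplier (Theorem 6). The minimizer is global and unique. The multiplier is normal and unique up to scaling, and the regularity hypotheses of [4] hold. The strengthened Legendre condition does not hold. We also show that, for problems and minimizers of the kind we construct, the singular part must have nowhere dense support (Proposition 9).

The main difficulty is to keep the trajectory optimal. We generate a convex function whose second derivative is the desired measure by penalizing a polynomial differential system. A competitor could profit from making this function slightly nonconvex. Sections 2 and 3 give a system for which the loss of convexity is bounded by a power of the residual. Section 4 uses an interpolation inequality to make the profit smaller than the penalty.

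## 2 A polynomial system that tests convexity

Measures are finite, positive and Borel. We write $|\cdot|$ and $|\cdot|_2$ for the maximum and Euclidean norms of a vector, and $\|\cdot\|_p$ for the $L_p$ norm. Scalar functions act on vectors entry by entry.

**Definition 1:** Let $P\ge2$ be an integer. A compact set $K\subset[0,1]$ is *$P$-porous* if every interval in $[0,1]$ of length $r\le1/2$ contains an open interval of length $r^P$ disjoint from $K$.

Every compact set of upper box dimension less than one is $P$-porous for large $P$, as one sees by counting the grid intervals of length $r^P$ that meet it. So are some sets of positive measure, such as the Smith–Volterra–Cantor set.

For a measure $\mu$ put $C_\mu(t)=\int(t-s)_+\,d\mu(s)$, so that $\ddot C_\mu=\mu$. The greatest convex minorant of a function $C$ on $[0,1]$ is denoted by $\widehat C$. The letter $M$ denotes constants that depend only on $P$ and may change from line to line.

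**Theorem 2 (Convexity test):** For every $P\ge 2$ there are a dimension $d$, a polynomial map $\Pi(t,C,Z,\dot Z)$, and constants $M_0\ge2$, $M$, $\gamma>0$ with the following property. Let $\mu$ have mass at most one and $P$-porous support contained in $(0,1)$. Then there is $Z_\mu\in C^2([0,1],\mathbb R^d)$, with $|Z_\mu|,|\dot Z_\mu|,|\ddot Z_\mu|\le M_0-1$, such that for every $(C,Z)\in W^{1,\infty}\times W^{2,\infty}$ satisfying

$$|\dot C|,\ |\ddot Z|\le M_0\ \text{ a.e.},\qquad (C,Z,\dot Z)=(C_\mu,Z_\mu,\dot Z_\mu)\ \text{ at } t=0,1, \tag{1}$$

the residual $\zeta=\max_t|\Pi(t,C(t),Z(t),\dot Z(t))|$ has these properties:

1. $\zeta=0$ if and only if $(C,Z)=(C_\mu,Z_\mu)$;
2. $\|C-\widehat C\|_\infty\le M\zeta^\gamma$.

Two devices in the proof come from the theory of universal differential equations. Rubel [14] glued solutions at points where an implicit equation degenerates. Bournez and Pouly [5] read infinitely many data from one real number by means of fast oscillations. Those papers approximate continuous functions. Here we need an exact representation and, above all, the estimate in part 2.

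## 3 Proof of the convexity test

The vector $Z$ will contain a function $R$ that is positive on the gaps of the support. It will also contain a vector $X\in\mathbb R^3$ that stores an approximate tangent line of $C$ at each of infinitely many scales. While $t$ crosses a gap, the system reads all these lines and tests how they change. The integers $N,N_1,N_2,N_3,L$ below depend only on $P$.

**Storing a sequence.** For $0<r\le1$ put

$$\omega(r)=r^{-14P}-1,\qquad \varphi(r)=\log(1-\log r).$$

The zeros of $1+\cos\varphi(r)$ are $r_j=\exp(1-e^{(2j-1)\pi})$, $j\ge1$. We have

$$r_1<10^{-9},\qquad r_j^{600}\le r_{j+1}\le r_j^{500},\qquad 1+\cos\varphi(r)\ge\tfrac15\min_j|r-r_j|^2. \tag{2}$$

The last inequality holds because $|dr/d\varphi|=r(1-\log r)\le1$, and $1-\cos s\ge s^2/5$ for $|s|\le\pi$. Put $h_j=r_j^P$ and $\omega_j=\omega(r_j)=h_j^{-14}-1$.

Let $y=(y_j)_{j\ge1}$ be a sequence of vectors with entries in $[-1,1]$. Set $\langle y\rangle_0=0$. Entry by entry, let $\langle y\rangle_j$ be the least number not smaller than $\langle y\rangle_{j-1}$ for which $\cos(\omega_j\langle y\rangle_j)=y_j$. It depends only on $y_1,\dots,y_j$, and the $j$-th increment is at most $2\pi/\omega_j$. Hence the limit $\langle y\rangle$ exists, has entries in $[0,1]$, and satisfies

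$$0\le\langle y\rangle-\langle y\rangle_{j-1}\le h_j^{13},\qquad |\cos(\omega_j\langle y\rangle)-y_j|\le\omega_jh_{j+1}^{13}\le h_j^{100}. \tag{3}$$

**Records and tests.** A *record* is a vector $D=(a,\kappa,c,e,X^-,X^+)\in\mathbb R^{10}$, with $X^\pm\in\mathbb R^3$. We always write

$$\varepsilon=\kappa^2,\qquad b=a+\varepsilon,\qquad p(t)=(t-a)(b-t).$$

Given $D$, a vector $\theta\in\mathbb R^{11}$ and $r\in(0,1]$, define the *readings*

$$(\tau^\pm,c^\pm,e^\pm)=\cos(\omega(r)X^\pm),\qquad(\tau^*,D^*)=\cos(\omega(r)\theta),$$

and put $\Delta c=c^+-c^-$, $\Delta e=e^+-e^-$. The *tests* are

$$|\tau^--a|\le2r,\qquad|\tau^+-b|\le2r, \tag{4}$$

$$|(c^+-c)t-(e^+-e)|\le2r\quad\text{for }t=a\text{ and }t=b, \tag{5}$$

$$|\Delta e-a\Delta c|\le r\Delta c+\varepsilon r^2, \tag{6}$$

$$(\tau^*-a)(b-\tau^*)\,|D-D^*|_2^2\le r. \tag{7}$$

Split each absolute value into two inequalities and subtract left sides from right sides. The tests become $G_l(D,\theta,r)\ge0$, $l=1,\dots,11$, where $G_l$ is a polynomial in $r$, $D$ and the readings. Define

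$$F_l(D,\theta,r)=1+\cos\varphi(r)+(\varepsilon^2r/4)^{3N}(1-r)\,G_l(D,\theta,r).$$

Then $F_l=2$ at $r=1$. If $\varepsilon>0$, then $F_l$ has the sign of $G_l$ at each $r_j$.

**The records of $\mu$.** Let $K=\operatorname{supp}\mu\cup\{0,1\}$. The *gaps* are the components of $[0,1]\setminus K$, and their union is dense. A gap is *$j$-long* if its length is at least $h_j$. For $t\in K$, let $\tau_j(t)$ be the largest right endpoint in $[0,t]$ of a $j$-long gap, or $0$ if there is none. Porosity gives

$$0\le t-\tau_j(t)\le r_j. \tag{8}$$

Define

$$\Gamma(\tau)=\Big(\tau,\ \mu([0,\tau)),\ \int_{[0,\tau)}s\,d\mu(s)\Big),\qquad X_\mu(t)=\big\langle(\Gamma(\tau_j(t)))_j\big\rangle\quad(t\in K).$$

The record $D_I$ of a gap $I=(a,b)$ is given by

$$\kappa=\sqrt{b-a},\qquad(b,c,e)=\Gamma(b),\qquad X^-=X_\mu(a),\qquad X^+=X_\mu(b).$$

Its entries lie in $[0,1]$, and $C_\mu(t)=ct-e$ on $I$. Let $(t_j)$ list the rationals of $[0,1]\setminus K$, each infinitely often, and let $I_j$ be the gap containing $t_j$. Put $\theta_\mu=\langle(t_j,D_{I_j})_j\rangle$.

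**Lemma 3:** Every $D_I$ satisfies $|X^+-X^-|\le\varepsilon^{13}$. If $N$ is large enough, then

$$F_l(D_I,\theta_\mu,r)\ge(\varepsilon^2r/4)^{3N+3}\qquad\text{for all } l,\ I \text{ and } r\in(0,1].$$

**Proof.** Let $i$ be the least index for which $I$ is $i$-long. Then $\tau_j(a)=\tau_j(b)$ for $j<i$, so (3) gives $|X^+-X^-|\le h_i^{13}\le\varepsilon^{13}$.

We next show that

$$G_l(D_I,\theta_\mu,r_j)\ge\varepsilon r_j^2/2. \tag{9}$$

At $r=r_j$ the readings differ by at most $h_j^{100}$ from the ideal values $\Gamma(\tau_j(a))$, $\Gamma(\tau_j(b))$ and $(t_j,D_{I_j})$. Write $\tau=\tau_j(a)$.

For the ideal values, the left sides of (4) are at most $r_j$ by (8). The left side of (5) is zero if $j\ge i$, and equals $\int_{[\tau,a]}(t-s)\,d\mu\le r_j$ if $j<i$. This proves (9) for these tests.

Consider (6). If $j\ge i$, the ideal values satisfy

$$|\Delta e-a\Delta c|=\int_{[\tau,a]}(a-s)\,d\mu\le r_j\Delta c,$$

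and the reading errors contribute at most $6h_j^{100}\le\varepsilon r_j^2/2$. If $j<i$, the actual readings satisfy

$$|\Delta c|,\ |\Delta e|\le\omega_jh_i^{13}\le\varepsilon\,\omega_jh_{j+1}^{12}\le\varepsilon h_j^{100}.$$

In both cases (9) follows.

Consider (7). If $t_j\in I$, then $|D_I-D^*|\le h_j^{100}$. If $t_j\notin I$, then $(\tau^*-a)(b-\tau^*)\le h_j^{100}$ and $|D_I-D^*|_2^2\le40$. The left side is at most $40h_j^{100}$ in both cases, and (9) is proved.

Now fix $r$, and write $p=\varepsilon^2r/4\le r/4$. We have $|G_l|\le M$ and $|\partial_rG_l|\le Mr^{-14P-1}$. If $|r-r_j|\ge p^N$ for all $j$, then (2) gives $F_l\ge p^{2N}/5-Mp^{3N}$. Otherwise $|r-r_j|<p^N\le r/2$ for some $j$. Then $r\le1/2$, and (9) gives $G_l\ge2p^2-Mp^{N-14P-1}$. Since $p\le1/4$, a large $N$ gives $F_l\ge p^{3N+3}$ in both cases. ■

**The system.** Fix such an $N$. Let $S(s)=12012\int_0^s v^6(1-v)^6dv$. This polynomial has degree 13, with $S(0)=0$, $S(1)=1$ and $0\le S'\le3$ on $[0,1]$. Introduce the auxiliary unknown

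$$\xi=(D,r,\Omega,\ell,w,z,\nu,V),$$

where $r,\Omega,\ell\in\mathbb R$, $w\in\mathbb C$, $z\in\mathbb C^{17}$, $\nu\in\mathbb R\times\mathbb C^{18}$ and $V\in\mathbb R^{11}$. Complex quantities count as pairs of real ones. With $Y=(X^-,X^+,\theta)\in\mathbb R^{17}$, consider the polynomial equations

$$\dot D=0,\qquad R=p^3,\qquad C=ct-e, \tag{10}$$

$$\varepsilon^{13}(X-X^-)=\varepsilon^{13}S\big((t-a)/\varepsilon\big)(X^+-X^-), \tag{11}$$

$$\varepsilon^2r=4p,\qquad r^{14P}(1+\Omega)=1, \tag{12}$$

$$r\dot\ell=-\dot r,\qquad\ell\dot w=\mathrm i\,\dot\ell\, w,\qquad\dot z=\mathrm i\,\dot\Omega\,Yz, \tag{13}$$

$$(\ell,w,z)-(1,\dots,1)=(2t-a-b)\,\nu, \tag{14}$$

$$V_l\,\big[1+\operatorname{Re}w+p^{3N}(1-r)\widetilde G_l\big]=1,\qquad l=1,\dots,11. \tag{15}$$

The product $Yz$ is taken entry by entry, and $\widetilde G_l$ is $G_l$ with $\operatorname{Re}z$ in place of the readings.

Suppose that $D$ and $\theta$ are constant and $\varepsilon>0$. Equation (14) fixes the values of $\ell,w,z$ at the midpoint of $(a,b)$. Hence the only $C^1$ solution of (12)–(14) on $(a,b)$ is

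$$r=4p/\varepsilon^2,\quad\Omega=\omega(r),\quad\ell=1-\log r,\quad w=e^{\mathrm i\varphi(r)},\quad z=e^{\mathrm i\omega(r)Y}, \tag{16}$$

with $\nu$ determined by (14). The bracket in (15) is then $F_l(D,\theta,r)$.

On each gap $I$ take $D=D_I$ and $\theta=\theta_\mu$, and define $R$, $X$, $\xi$ by (10)–(16). Lemma 3 shows that $V$ is well defined. It also gives

$$|\xi|+|\dot\xi|+|\ddot\xi|\le Mp^{-N_1}$$

for some $N_1$. Indeed, the only denominators are $\varepsilon,r,\ell,F_l$, and each is bounded below by a power of $p$. The function $2\nu$ is the mean of $(\dot\ell,\dot w,\dot z)$ between the midpoint and $t$, and on that segment $p\ge p(t)$.

Fix $L$ with $3L\ge N_1+4$. On each gap put

$$\Xi=R^L\xi,\qquad W=\dot X/R=12012\,\varepsilon^{-13}(X^+-X^-)\,p^3.$$

The functions $R,W,\Xi$ and their first derivatives are bounded by $Mp^2$, and their second derivatives by $Mp$. Since $p(t)\le\operatorname{dist}(t,K)$, their extensions by zero on $K$ are of class $C^2$.

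Extend $X$ by $X_\mu$ on $K$. We claim that $X(t)=X(0)+\int_0^tRW$. It suffices to consider $t\in K$. The $j$-th approximation $\langle\cdot\rangle_j$ of $X_\mu$ changes only across $j$-long gaps, and there are at most $1/h_j$ of them. By (3), the difference between $X(t)-X(0)$ and the sum of $X^+-X^-$ over the $j$-long gaps in $[0,t]$ is at most $Mh_{j+1}^{13}/h_j$. Letting $j\to\infty$ proves the claim.

We have now defined $Z_\mu=(R,W,X,\theta,\Xi)$, with a $C^2$ bound that depends only on $P$. Choose $M_0$ accordingly. To obtain $\Pi$, substitute

$$\xi=\Xi/R^L,\qquad\dot\xi=\dot\Xi/R^L-L\,\Xi\dot R/R^{L+1}$$

in (10)–(15), and clear denominators with a power of $R$. Then add the equations

$$\dot X=RW,\qquad\dot\theta=0. \tag{17}$$

The components of $\Pi$ are the differences between the two sides of all these equations. Along $(C_\mu,Z_\mu)$ they vanish on the gaps, and hence everywhere.

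**Lemma 4:** There is $N_3$ with the following property. Suppose that $(C,Z)$ satisfies (1) and $\zeta\le r_j^{N_3}$. Then every point of $[0,1]$ is within $8r_j$ of the set $\{R\ne0\}$, and $\|C-\Phi\|_\infty\le Mr_j$ for some convex function $\Phi$.

**Proof.** By (1), the functions $C,Z,\dot Z$ are bounded by $M$. Put $\delta=r_j$ and $\lambda=\delta^{N_2}$, where $N_2\ge2$ is fixed in Step 3.

Call a quantity *moderate* if its modulus is at most $\delta^{-s}$, and *negligible* if its modulus is at most $\delta^{-s}\zeta$, with $s$ depending only on $P$ and $N_2$. The constants $M$ are moderate, because $\delta<10^{-9}$. Only finitely many exponents $s$ occur below. We take $N_3$ so large that every negligible quantity we meet is at most $\lambda^5$.

*Step 1: blocks.* A *block* is a component $(\alpha,\beta)$ of $\{|R|^{1/3}>\lambda^4\}$ that contains a point where $|R|^{1/3}\ge\lambda^2$. Since $R(0)=R(1)=0$, we have $|R|^{1/3}=\lambda^4$ at $\alpha$ and $\beta$.

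On $[\alpha,\beta]$ the $C^1$ function $\xi=\Xi/R^L$ and its derivative are moderate, and (10)–(15) hold with negligible errors. By (10) and (17), $D$ and $\theta$ differ negligibly from the constants $D(\alpha)$ and $\theta_\mu$. We replace them by these constants, and the errors remain negligible. From now on $a,b,\varepsilon,p,c,e,X^\pm$ refer to $D(\alpha)$.

The inequality $|R-p^3|\ge\frac34|R|^{2/3}|R^{1/3}-p|$ shows that $R^{1/3}-p$ is negligible. Thus $|p|\ge\lambda^4/2$ on $[\alpha,\beta]$, while $|p|\le2\lambda^4$ at both ends and $|p|\ge\lambda^2/2$ somewhere inside. Since $p$ is concave and has constant sign, it is positive there. Its maximum point $t_*=(a+b)/2$ lies in the block. Therefore

$$a<\alpha<t_*<\beta<b,\qquad\varepsilon\ge\lambda,\qquad \max(\alpha-a,\ b-\beta)\le4\lambda^4/\varepsilon\le4\lambda^2\varepsilon. \tag{18}$$

In particular $\beta-\alpha\ge\varepsilon/2$. So there are at most $2/\lambda$ blocks, and the sum of their numbers $\varepsilon$ is at most 2.

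Subtract (11) at $\alpha$ from (11) at $\beta$. As $X$ is bounded, (18) gives $|X^+-X^-|\le M$. Using (11) again,

$$|X(\alpha)-X^-|+|X(\beta)-X^+|\le M\lambda^2. \tag{19}$$

*Step 2: each block nearly passes the tests.* On a block, $1/\varepsilon$ and $1/p$ are moderate. By (12), the first two formulas of (16) hold with negligible errors, so $r>0$ and $1/r$ is moderate. By (14), the entries of $\ell,w,z$ differ negligibly from 1 at $t_*$.

By (13), the derivative of $\ell+\log r$ is negligible, and in particular $\ell\ge1/2$. The derivatives of $we^{-\mathrm i\log\ell}$ and $ze^{-\mathrm i\Omega Y}$ are then negligible too. Thus all of (16) holds with negligible errors.

The bracket in (15) is continuous, has no zero, and is close to 2 at $t_*$. So it is positive on the block. The function $4p/\varepsilon^2$ is at most $16\lambda^2<\delta$ at $\alpha$ and equals 1 at $t_*$. At a point where it equals $\delta=r_j$, the number $1+\operatorname{Re}w$ is negligible. Dividing by $p^{3N}(1-\delta)$, we find that the negative part of $G_l(D,\theta_\mu,\delta)$ is negligible. It is therefore at most $\varepsilon\delta^2$.

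Consequently, for the readings at $r=\delta$, the tests (4) and (5) hold with right side $3\delta$, and

$$|\Delta e-a\Delta c|\le\delta m,\qquad\text{where } m=\Delta c+2\varepsilon\delta. \tag{20}$$

In particular $m\ge0$.

*Step 3: between the blocks.* Number the blocks $i=1,\dots,n$ from left to right. Put $X_0^+=X(0)$, $X_{n+1}^-=X(1)$, $b_0=\beta_0=0$ and $a_{n+1}=\alpha_{n+1}=1$. Outside the blocks $|R|\le\lambda^6$, so $|\dot X|\le M\lambda^6+\zeta$ by (17). Together with (19), this gives

$$\sum_{i=0}^n|X_{i+1}^--X_i^+|\le M\lambda,$$

with $M$ independent of $N_2$. Fix $N_2$ so that $M\omega_j\lambda\le\delta$ for every $j$. Then

$$\sum_{i=0}^n\big|(\tau_{i+1}^-,c_{i+1}^-,e_{i+1}^-)-(\tau_i^+,c_i^+,e_i^+)\big|\le\delta. \tag{21}$$

By (1), (3) and (8), we have $|\tau_0^+|\le2\delta$ and $|\tau_{n+1}^--1|\le2\delta$. The relaxed test (4) and (21) now give $a_{i+1}-b_i\le7\delta$. Hence $\alpha_{i+1}-\beta_i\le8\delta$ for $0\le i\le n$. So $n\ge1$, and the first assertion follows.

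*Step 4: the convex function.* Define

$$\Phi(t)=c_0^+t-e_0^++\sum_{i=1}^nm_i(t-\alpha_i)_+.$$

By (21), $\sum m_i\le2+5\delta\le3$. Thus $\Phi$ is convex and 4-Lipschitz. Let $t$ belong to the block with index $i_0$. By (10), the relaxed test (5), and (21),

$$\Big|C(t)-c_0^+t+e_0^+-\sum_{i\le i_0}(t\Delta c_i-\Delta e_i)\Big|\le M\delta.$$

By (18) and (20),

$$|t\Delta c_i-\Delta e_i-m_i(t-\alpha_i)|\le M\delta(m_i+\varepsilon_i).$$

Summing gives $|C(t)-\Phi(t)|\le M\delta$ on the blocks. Step 3 and the Lipschitz bounds extend this estimate to $[0,1]$. ■

We can now prove part 2 of the theorem. If $\Phi$ is convex, then $\|C-\widehat C\|_\infty\le2\|C-\Phi\|_\infty$. For $0<\zeta\le r_1^{N_3}$, apply Lemma 4 with the largest admissible $j$. By (2), $r_j\le\zeta^\gamma$ with $\gamma=1/(600N_3)$. For $\zeta=0$, let $j\to\infty$. For $\zeta>r_1^{N_3}$, the estimate holds because $C$ is bounded.

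It remains to prove the uniqueness in part 1. Let $\zeta=0$, so that $\theta=\theta_\mu$. On a component $(\alpha,\beta)$ of $\{R\ne0\}$, equations (10)–(15) hold exactly. Thus $D$ is constant, and $R=p^3$ forces $(a,b)=(\alpha,\beta)$. Formula (16) holds. By (15), $F_l$ has no zero, so it is positive. Hence $D$ passes the tests at every $r_j$.

Choose a rational $\bar t\in(a,b)\setminus K$, and let $I$ be its gap. Pass to the limit in (7) along the indices with $t_j=\bar t$. We obtain

$$(\bar t-a)(b-\bar t)\,|D-D_I|_2^2\le0,$$

so $D=D_I$. Equations (10)–(17) now give $(C,Z)=(C_\mu,Z_\mu)$ on $(\alpha,\beta)$. The set $\{R\ne0\}$ is dense by Lemma 4, so the equality holds on $[0,1]$. ■

## 4 Optimal control problem with a prescribed multiplier

The auxiliary notation of Section 3 is no longer needed. We consider the problem

$$\begin{array}{ll}\min&J(x,u)=\displaystyle\int_0^1f(x,u,t)\,dt\\ s.t.&\dot x=Ax+Bu,\quad u(t)\in U\quad\text{a.e.},\\&x(0)=\bar x_0,\quad x(1)=\bar x_1,\\&g(x,u)=x_2-u_1\le0\quad\text{a.e.},\\&q(x)=-x_1\le0\quad\text{on }[0,1].\end{array} \tag{22}$$

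Controls are measurable, and $U$ is a compact box. The dynamics consists of chains of integrators, each with its own control, so it is controllable. The first two chains are

$$\dot x_1=u_1\qquad\text{and}\qquad\dot x_2=x_3,\ \dots,\ \dot x_k=u_2\qquad(k\ge3).$$

The state constraint is of first order, and increasing $u_1$ strictly decreases both $g$ and $\dot q$.

Problem (22′) is obtained by substituting $x_2$ for the control $u_1$ and deleting the constraints on $u_1$. It has no mixed constraint. Its state constraint has order $k$, with $q^{(k)}=-u_2$.

**Definition 5:** A *multiplier* of a feasible pair $(x^0,u^0)$ is a tuple $(\lambda_0,\psi,\rho,\eta)$ of the following kind. The number $\lambda_0$ is nonnegative, and $\psi$ is right-continuous and of bounded variation. The function $\rho\in L_1$ is nonnegative and vanishes where $g<0$. The measure $\eta$ is supported where $q=0$. With $\mathcal H=\psi^{\mathrm T}(Ax+Bu)-\rho g-\lambda_0f$, they satisfy

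$$d\psi^{\mathrm T}=-\mathcal H_x\,dt+q_x\,d\eta,\qquad\mathcal H_u\,(u-u^0(t))\le0\quad\forall u\in U,\ \text{a.e.} \tag{23}$$

For (22′) we omit $\rho$.

**Theorem 6 (Prescribed multiplier):** For every $P\ge2$ there are $k,A,B,U$ as above, a polynomial $f$ that is convex in $u$, and a continuous function $\chi_0\ge0$, with the following property. Let $\sigma$ have mass at most one and $P$-porous support contained in $[1/3,2/3]$. Then there are endpoints $\bar x_0,\bar x_1$ such that:

1. Problem (22) has a unique global minimizer $(x^0,u^0)$, and $u^0$ stays in a compact subset of $\operatorname{int}U$. One component of $u^0$ is nondecreasing and right-continuous, with jumps only at the atoms of $\sigma$. The other components are continuous.
2. The mixed constraint is active on $[0,1]$. The state constraint is active exactly on $[1/4,3/4]$.
3. The multipliers are the nonnegative multiples of one tuple $(1,\psi^0,\rho^0,\eta^0)$, in which
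$$\eta^0=\sigma+\chi_0\,dt,$$
and $\rho^0(t)-\sigma([0,t])$ is of class $C^1$.

The same holds for (22′), without the assertions on the mixed constraint and on $\rho^0$.

**Proof.** *The data.* Take $\Pi$, $M_0$ and $\gamma$ from Theorem 2, and fix an integer $k\ge\max(3,3/\gamma)$. We add the following chains to the first two:

- a chain with state $C$ and control $\dot C$;
- chains with states $(Z,\dot Z)$ and controls $\ddot Z$;
- a chain whose states are a primitive of a scalar function $\phi$ and $\phi,\dot\phi,\dots,\phi^{(k)}$, with control $\phi^{(k+1)}$.

Put

$$Q(t)=3(4t-1)(3-4t),\qquad\chi=\phi^4,\qquad\beta=(Q^{k+2}-\phi)^4,\qquad\Pi_0=\phi\,(Q^{k+2}-\phi).$$

The time derivatives of $\chi$ and $\beta$ up to order $k$ are polynomials in $t$ and the states. With a constant $\Lambda$ to be fixed below, define

$$\begin{aligned}f={}&\Lambda\big(|\Pi|_2^2+\Pi_0^2+u_1-x_2\big)+\big(u_2-\beta^{(k)}\big)^2\\&+\big(C+t^2/2\big)\big[\ddot\chi\,(x_1-\beta)+2\dot\chi\,(x_2-\dot\beta)+\chi\,(x_3-\ddot\beta)\big].\end{aligned} \tag{24}$$

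This is a polynomial, and it is convex in $u$.

Let $\phi_0=(Q_+)^{k+2}$, which is of class $C^{k+1}$, and let $\chi_0,\beta_0$ be the corresponding functions. Then $\beta_0$ vanishes exactly on $[1/4,3/4]$. The function $\chi_0$ vanishes outside this interval and is at least 1 on $[1/3,2/3]$. So Theorem 2 applies to $\mu=\sigma/\chi_0$. Define $(x^0,u^0)$ by

$$x_1=\beta_0,\qquad x_2=\dot\beta_0,\qquad C=C_\mu,\qquad Z=Z_\mu,\qquad\phi=\phi_0,$$

with the primitive of $\phi$ starting at zero. Let $\bar x_0,\bar x_1$ be the endpoints of $x^0$.

In $U$ we bound $|\dot C|$ and $|\ddot Z|$ by $M_0$. We bound the moduli of the other three controls by their maxima along $u^0$ plus one. These bounds do not depend on $\sigma$. The pair $(x^0,u^0)$ is feasible and has cost zero. It satisfies part 2, and, since $\dot C_\mu(t)=\mu([0,t])$, its control has the properties stated in part 1.

*Optimality.* Let $(x,u)$ be any feasible pair. Put

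$$V(t)=\int_0^t(u_1-x_2)\,ds,\qquad y=x_1-V-\beta,\qquad Y=\chi y,$$

$$E=V(1)+\int_0^1\big(|\Pi|_2^2+\Pi_0^2\big)\,dt.$$

The mixed constraint makes $V$ nondecreasing, so $0\le V\le E$. Also $\dot y=x_2-\dot\beta$ and $y^{(k)}=u_2-\beta^{(k)}$. Hence

$$J=\Lambda E+\|y^{(k)}\|_2^2+\int_0^1(C+t^2/2)\,(\ddot Y+\ddot\chi V)\,dt. \tag{25}$$

The constants $M$ below do not depend on $\Lambda$. Along the pair, $\Pi$ and $\Pi_0$ are bounded and Lipschitz in $t$, with constants $M$. Therefore

$$\|\Pi\|_\infty^3+\|\Pi_0\|_\infty^3\le ME.$$

Put $\delta=\|C-\widehat C\|_\infty$. Theorem 2 and $k\gamma\ge3$ give the first inequality below. The second follows from $x_1\ge0$ and $\chi\beta=\Pi_0^4$:

$$\delta^k\le ME,\qquad Y\ge-\chi V-\Pi_0^4\ge-ME. \tag{26}$$

The derivatives of $y$ of orders $0,\dots,k-1$ vanish at $t=0$, so $\|Y^{(k)}\|_1\le M\|y^{(k)}\|_2$. The derivatives of $\chi$ of orders $0,\dots,k$ vanish at both endpoints. Thus the extension of $Y$ by zero belongs to $W^{k,1}(\mathbb R)$. For such functions the Kolmogorov–Stein inequality [15] states that

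$$\|\ddot Y\|_1\le c_k\|Y\|_1^{1-2/k}\|Y^{(k)}\|_1^{2/k},$$

with $c_k$ depending only on $k$. Young's inequality with weights $1/k$, $1-2/k$, $1/k$ now yields

$$\delta\|\ddot Y\|_1\le M\delta^k+\|Y\|_1+\tfrac12\|y^{(k)}\|_2^2. \tag{27}$$

The function $\widehat C$ is convex and $M_0$-Lipschitz. So its second derivative on $(0,1)$ is a measure $\widehat\mu$ of mass at most $2M_0$. Integrating by parts and using (26) and (27), we get

$$\begin{aligned}\int_0^1(C+t^2/2)\ddot Y\,dt&=\int_0^1Y\,dt+\int Y\,d\widehat\mu+\int_0^1(C-\widehat C)\ddot Y\,dt\\&\ge\|Y\|_1-ME-\delta\|\ddot Y\|_1\\&\ge-ME-\tfrac12\|y^{(k)}\|_2^2.\end{aligned}$$

The term with $\ddot\chi V$ in (25) is at least $-ME$. Consequently

$$J\ge(\Lambda-M)E+\tfrac12\|y^{(k)}\|_2^2.$$

Take $\Lambda>M$. Then $J\ge0$, so $(x^0,u^0)$ is optimal.

If $J=0$, then $E=0$ and $y=0$. Theorem 2 gives $(C,Z)=(C_\mu,Z_\mu)$. On each of the three intervals where $Q\ne0$, the continuous function $\phi/Q^{k+2}$ is identically 0 or identically 1. The boundary values of $\phi$ select 0 on the outer intervals. Those of its primitive select 1 on the middle interval. Thus $\phi=\phi_0$, and $(x,u)=(x^0,u^0)$. This proves part 1.

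*The multipliers.* A *variation* is a pair $(\tilde x,\tilde u)$ that solves the linear dynamics, with $\tilde u\in L_\infty$ and $\tilde x(0)=\tilde x(1)=0$. We use the following standard fact.

**Lemma 7:** Let $u^0(t)\in\operatorname{int}U$ a.e., and let $\lambda_0,\rho,\eta$ be given. A function $\psi$ satisfying (23) exists if and only if

$$\lambda_0\,DJ(x^0,u^0)(\tilde x,\tilde u)-\int_0^1\rho\,(\tilde u_1-\tilde x_2)\,dt-\int\tilde x_1\,d\eta=0 \tag{28}$$

for all variations. In that case $\psi$ is unique.

**Proof.** The inequality in (23) means that $\mathcal H_u=0$. Drop the condition $\tilde x(1)=0$. If $\psi$ solves the adjoint equation, integration by parts turns the left side of (28) into

$$\psi(1)^{\mathrm T}\tilde x(1)-\int_0^1\mathcal H_u\tilde u\,dt.$$

This proves necessity. Conversely, if (28) holds for all variations, its left side is a linear function of $\tilde x(1)$, which is unique by controllability. Then $\mathcal H_u=0$ exactly when $\psi(1)$ represents this function. ■

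We compute $DJ$. The squares in (24) vanish along $(x^0,u^0)$, so they contribute nothing. The three factors $x_1-\beta$, $x_2-\dot\beta$, $x_3-\ddot\beta$ also vanish, so only their variations matter in the last term. The variation of $\beta$ is $-4(Q^{k+2}-\phi_0)^3\tilde\phi$, which is zero on the support of $\chi_0$. With $\tilde v=\tilde u_1-\tilde x_2$ and $\tilde V(t)=\int_0^t\tilde v$, we obtain

$$DJ=\Lambda\int_0^1\tilde v\,dt+\int_0^1(C_\mu+t^2/2)\Big[\frac{d^2}{dt^2}\big(\chi_0(\tilde x_1-\tilde V)\big)+\ddot\chi_0\tilde V\Big]dt.$$

Integrating by parts and using Fubini's theorem gives

$$DJ=\int\tilde x_1\,d\eta^0+\int_0^1\rho^0\tilde v\,dt, \tag{29}$$

where

$$\eta^0=\chi_0\,(\mu+dt)=\sigma+\chi_0\,dt,\qquad\rho^0(t)=\Lambda-\eta^0((t,1])+\int_t^1(C_\mu+s^2/2)\ddot\chi_0\,ds.$$

We have $\rho^0\ge\Lambda-M$, so we may fix $\Lambda$, independently of $\sigma$, so that also $\rho^0\ge1$. Lemma 7 then gives a multiplier $(1,\psi^0,\rho^0,\eta^0)$. The formula for $\rho^0$ shows that $\rho^0(t)-\sigma([0,t])$ is of class $C^1$.

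Let $(\lambda_0,\psi,\rho,\eta)$ be any multiplier. By (28) and (29),

$$\int\tilde x_1\,d(\eta-\lambda_0\eta^0)+\int_0^1(\rho-\lambda_0\rho^0)\tilde v\,dt=0.$$

Here $\tilde x_1,\tilde v\in C_c^\infty(0,1)$ can be chosen independently, by taking $\tilde x_2=\dot{\tilde x}_1-\tilde v$. Neither measure charges $0$ or $1$, since $q<0$ there. Thus $\eta=\lambda_0\eta^0$ and $\rho=\lambda_0\rho^0$, and Lemma 7 gives $\psi=\lambda_0\psi^0$. This proves part 3.

For (22′) the same proof applies, with $V=0$ and $\tilde v=0$ throughout. ■

**Corollary 8:** There is a polynomial problem of the form (22), and one of the form (22′), with the following properties. The minimizer is unique, its control is continuous, and it has exactly two junction times. For every nonzero multiplier, $\eta$ has a nonzero singular continuous part. In particular, Informal Theorem 4.1 of [10] is false for polynomial data.

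**Proof.** Take for $\sigma$ the Cantor measure of the interval $[1/3,2/3]$, and apply Theorem 6.

In the notation of [10], the faces of $U$ are additional mixed constraints, which are inactive along $u^0$. The value $x_2^0(t)$ lies strictly inside the range allowed for $u_1$. Hence the gradients in $u$ of the active mixed constraints are linearly independent at every admissible control value along $x^0$. The hypotheses of the informal theorem therefore hold. Its conclusion would give a nonzero multiplier in which $\eta$ is a density plus atoms. ■

The minimizers of (22) in Theorem 6 are regular in the sense of [4, Definition 5]: the dynamics is controllable, and $g_u$ and $q_x$ have full rank. They also satisfy condition (20) of [4], since $g_u(U-u^0(t))\supset[-1,1]$. Under these hypotheses $\sigma$ may have atoms, and then the adjoint function is discontinuous. It may also have any nonnegative integrable density of small mass on a fat Cantor set. So even an absolutely continuous multiplier need not be piecewise continuous, nor belong to any $L_p$ with $p>1$.

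We finally show that Theorem 6 needs some thinness assumption on the support.

**Proposition 9:** Consider (22) or (22′) with a polynomial $f$ that is convex in $u$, on the whole control space, for all $x$ and all $t\in[0,1]$. Suppose that the minimizer is unique and that its control stays in a compact subset of $\operatorname{int}U$. For (22), suppose also that $g=0$ a.e. along it. Then, for every multiplier, $\eta$ has an analytic density on an open dense subset of $[0,1]$. In particular, its singular part has nowhere dense support.

The proof rests on the following lemma, which adapts the argument of Sussmann [17]. For the facts on semialgebraic sets see [2].

**Lemma 10:** Let $\mathcal A$ be a set-valued map with semialgebraic graph whose values are affine subspaces or empty. Let $z$ be a Lipschitz solution of $\dot z\in\mathcal A(z)$ on an interval. Suppose that $z$ is *rigid*: on each compact subinterval it is isolated in $W^{1,\infty}$ among the solutions with the same endpoints. Then $z$ is analytic on some subinterval.

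**Proof.** We first describe a reduction. By the descending chain condition, we can shrink the interval until the Zariski closure $\mathcal V$ of the image of $z$ is the same for all subintervals. Zariski closure preserves the dimension of a semialgebraic set. So, after further shrinking, $z$ avoids any given semialgebraic set of dimension less than $\dim\mathcal V$.

By stratifying $\mathcal V$, we may therefore assume that $z$ lies in a semialgebraic analytic manifold $\mathcal M$ on which

$$\mathcal A\cap T\mathcal M=X_0+\operatorname{span}(X_1,\dots,X_s).$$

Here the vector fields are semialgebraic and analytic, and $X_1,\dots,X_s$ are independent. Let $\mathcal I$ be the distribution spanned by $X_1,\dots,X_s$ and their iterated brackets with $X_0,\dots,X_s$. Its maximal rank is attained by finitely many brackets outside a semialgebraic set of lower dimension. So we may assume that its rank is constant.

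Consider all rigid solutions, reduced in this way, of inclusions of the stated type which project onto a piece of the original curve. Choose one with the least $s$, and call it $z$ again. If $s=0$, it is analytic, and we are done.

Suppose that $s>0$. The distribution $\mathcal I$ is integrable and is preserved by the flows of the $X_i$. On a short interval, the endpoint map of $\dot z=X_0+\sum v_iX_i$ therefore takes its values in one leaf. By rigidity and the implicit function theorem, it is not a submersion onto that leaf at $z$. Hence the adjoint equation has a solution $\pi$ with $\pi X_i(z)\equiv0$ for $i\ge1$ which does not annihilate $\mathcal I$ at the final time. By invariance, $\pi$ does not annihilate $\mathcal I$ at any time.

The curve $(z,\pi)$ is a rigid solution of the inclusion given by the Hamiltonian lifts of the $X_i$, restricted to $\Sigma=\{\pi X_1=\dots=\pi X_s=0\}$. Reduce it to a manifold $\mathcal M'\subset\Sigma$. Since $s$ is minimal, all the lifts are tangent to $\mathcal M'$. Differentiating the equations of $\Sigma$ repeatedly along them shows that $\pi$ annihilates $\mathcal I$, a contradiction. ■

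**Proof of Proposition 9.** Every interval contains either a subinterval where $q<0$, on which $\eta=0$, or one where $x_1=0$. On the latter, $x_1,\dots,x_k$ and their controls vanish. Let $(\hat x,\hat u)$ be the remaining variables, with dynamics $(\hat A,\hat B)$ and integrand $\hat f$. They are the unique solution of the corresponding fixed endpoint problem on each subinterval. As in Lemma 7, there is a Lipschitz function $\hat\psi$ with

$$\dot{\hat\psi}^{\mathrm T}=\hat f_{\hat x}-\hat\psi^{\mathrm T}\hat A,\qquad\hat f_{\hat u}=\hat\psi^{\mathrm T}\hat B.$$

For given $(t,\hat x,\hat\psi)$, the solutions $\hat u$ of the second equation are the minimizers of a convex polynomial. If there are any, they form an affine subspace, and $\hat f$ is affine on it. For a direction $h$ parallel to it, the nonnegative function $\hat f_{\hat u\hat u}[h,h]$ vanishes at its points, so its gradient in $\hat x$ vanishes there too. Hence $\hat f_{\hat x}$ is also affine on this subspace.

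Thus $z=(t,\hat x,\hat\psi,\int\hat f)$ solves an inclusion of the type in Lemma 10. It is rigid, because a nearby solution with the same endpoints has an admissible control and the same cost. So the minimizer is analytic on a subinterval. There, (23) shows successively that $\psi_k,\dots,\psi_2$, then $\rho$ if it is present, and then $\psi_1$ are analytic. Finally, $d\eta=\lambda_0f_{x_1}dt-d\psi_1$. ■

We do not know which nowhere dense supports can occur beyond the porous ones.
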